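# Recovery guarantee of weighted low-rank approximation without clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liang and Risteski showed that alternating minimization recovers an incoherent low-rank matrix under deterministic weights with spectral gap parameter $\gamma$, provided that large rows are clipped after each update. We ask what is lost when the clipping is removed.

For alternating minimization we find a threshold at $\gamma=\Theta(n^{-1/4})$. Below it, the unclipped algorithm converges geometrically on noiseless data. Above it, the algorithm can diverge on noiseless rank-two instances, and the worst-case number of rows and columns that it loses is $\Theta(\gamma^4n)$. On expanders with an optimal spectral gap, clipping therefore lowers the number of entries needed for a guarantee from order $n^{3/2}$ to order $n$.

The optimization problem itself needs no clipping. For rank $k$, incoherence $\mu$, non-degenerate weights and $\gamma\le c/(\mu k)$, the ground truth is the only rank-$k$ matrix, coherent or not, that fits noiseless data. It is also the unique fit of least nuclear norm. The dependence on $\mu k$ is optimal, no bound on the condition number is needed, and both statements have versions with noise. The main idea is to move the clipping into the analysis, where it becomes a diagonal scaling of the error matrix.

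## 1 Introduction

When the entries of a data matrix $M$ are measured with unequal precision, a low-rank model is usually fitted by minimizing $\|M-L\|_W^2=\sum_{ij}W_{ij}(M_{ij}-L_{ij})^2$ over matrices $L$ of rank $k$. Matrix completion is the case in which all nonzero weights are equal. The standard heuristic writes $L=XY^\top$ and solves for the two factors in turn.

Li, Liang and Risteski (2016) analyzed this heuristic for deterministic weights with $\|W-E\|_2\le\gamma n$, where $E$ is the all-one matrix. They allow $\gamma$ to be a constant independent of $n$. Their algorithm differs from the heuristic in one respect: after each update it sets the large rows of the new factor to zero. Their proof needs this step, but they do not show that the heuristic fails without it. Moreover, their algorithm visits only incoherent matrices, so the guarantee says nothing about the actual minimizer of the objective. A coherent matrix might fit the data just as well.

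In this paper we determine what clipping contributes. With the other parameters fixed, the unclipped algorithm is guaranteed to converge when $\gamma$ is below a constant times $n^{-1/4}$, and this exponent cannot be improved. For larger $\gamma$ we give matrix completion instances on which its error grows at least linearly with the number of rounds.

The failure belongs to the algorithm. We prove that *every* rank-$k$ matrix that is close to the ground truth in the weighted norm is also close in Frobenius norm, outside a few rows and columns. Without noise there are no exceptional rows or columns, so the minimizer is unique.

The obstacle is that the spectral gap controls only matrices that are spread out, and an arbitrary competitor need not be. We rescale the rows and columns of the error until none is too long. This cannot increase the weighted norm, and the disturbance it causes to the singular subspaces is bounded in terms of the rescaled error itself.

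**Further results.** Applying the rescaling at all scales shows that ordinary nuclear norm minimization also succeeds without any control of incoherence. Earlier spectral-gap guarantees for this program concern binary weights and ask that the samples in each row act nearly isometrically on the singular vectors. We need only a positive lower bound.

## 2 Related work

Weighted low-rank approximation is NP-hard, and its infimum need not be attained (Gillis and Glineur, 2011). Dai, Milenkovic and Kerman (2011) observed that individual columns can create barriers for local search in matrix completion. Our lower bound shows that the SVD initialization can land behind such a barrier even under the assumptions of Li et al.

Many non-convex guarantees rely on a safeguard, such as fresh samples (Jain, Netrapalli and Sanghavi, 2013) or a regularizer (Sun and Luo, 2015). Under random sampling, gradient descent stays incoherent without one (Ma, Wang, Chi and Chen, 2020). Unmodified alternating minimization converges for positive rank-one matrices (Gamarnik and Misra, 2016). For deterministic weights and general rank, Song, Ye, Yin and Zhang (2023) accelerate the algorithm of Li et al. and retain its clipping, and Xu, Li and Lin (2024) use projections. Song et al. also report that the original guarantee for random initialization fails. We consider only the SVD initialization.

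Nuclear norm minimization is well understood under random sampling, from Candès and Recht (2009) to Yan et al. (2026). On regular expanders, Bhojanapalli and Jain (2014) state exact recovery for $\gamma=O(1/(\mu k))$ under a near-isometry assumption. Burnwal and Vidyasagar (2020) report a gap in that proof and obtain recovery for $\gamma=O(1/(\mu k^{3/2}))$. Lee, Mazumder, Song and Honorio (2023) treat nearly regular graphs, with an improvement for symmetric matrices.

Our mixing inequality (Lemma 1) is known. Versions appear in Bhojanapalli and Jain (2014), Li et al. (2016) and Cheng and Ge (2018). Our rescaling is a capped form of matrix scaling (Sinkhorn, 1964). Rescaling before a spectral argument is an idea from the rank lower bounds of Forster (2002) and Barak, Dvir, Wigderson and Yehudayoff (2011). The sum over scales follows the pattern of real interpolation.

## 3 Problem definition and assumptions

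We write $A^i$ for row $i$ of $A$, $\odot$ for the entrywise product, $\|A\|_*$ for the nuclear norm and $\|A\|_\infty$ for the largest absolute entry. A *line* is a row or a column. A bound holds *outside* a set of lines if it holds after those lines are deleted.

We observe $M=M^*+N\in\mathbb R^{n\times n}$ on the support of a non-negative matrix $W$. The ground truth has rank $k$, SVD $M^*=U\Sigma V^\top$, smallest nonzero singular value $\sigma$ and condition number $\kappa$. Let $D_i$ and $D_j'$ be the diagonal matrices formed from row $i$ and column $j$ of $W$.

- **(A1) Incoherence.** $\|U^i\|^2,\|V^j\|^2\le\beta:=\mu k/n$ for all $i,j$.
- **(A2) Spectral gap.** $\|W-E\|_2\le\gamma n$, where $\gamma>0$.
- **(A3) Non-degeneracy.** All eigenvalues of all $V^\top D_iV$ and $U^\top D_j'U$ lie in $[\lambda,\bar\lambda]$, where $0<\lambda\le1\le\bar\lambda$.

These are the assumptions of Li et al. As in Song et al., we pair $U$ with the columns of $W$, so that $W$ need not be symmetric.

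## 4 Algorithm and results

**Algorithm 1 (Alternating minimization without clipping).**

1. Let $Y_0$ consist of the top $k$ right singular vectors of $W\odot M$.
2. For $t=1,2,\dots$, set
$$X_t\in\arg\min_X\|M-XY_{t-1}^\top\|_W,\qquad Y_t\in\arg\min_Y\|M-X_tY^\top\|_W,\qquad L_t=X_tY_t^\top.$$

When the minimizers are unique, the products depend only on the column spaces of the factors. QR steps may then be inserted freely.

**Theorem 1 (Upper bound).** *Assume (A1)–(A3) and $N=0$. Let the constants below depend on $k,\mu,\kappa,\lambda,\bar\lambda$ only. There is $c>0$ such that:*

*(a) If $\gamma\le c$, then every iterate satisfies $\|L_t-M^*\|_F=O(\gamma)\|M^*\|_2$ outside $O(\gamma^4n)$ lines.*

*(b) If $\gamma\le cn^{-1/4}$, then $\|L_t-M^*\|_F\le4^{-t}\|M^*\|_2$ for all $t\ge1$.*

**Theorem 2 (Lower bound).** *Let $d$ and $m\ge1$ be powers of two, with $d$ larger than an absolute constant, and let $n=2md(d+1)$. There are a rank-two $M^*$ and a multiple $W$ of a 0–1 matrix with $\Theta(nd)$ ones that satisfy (A1)–(A3) with*
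$$\gamma=\Theta(d^{-1/2}),\qquad \mu=3,\qquad\kappa\le2,\qquad\lambda=\tfrac12,\qquad\bar\lambda=5,$$
*and for which Algorithm 1 with $N=0$ gives*
$$\|L_t-M^*\|_2\ge t\,\|M^*\|_2\quad\text{for all }t\ge1.$$
*The error tends to infinity even if any set of fewer than $m=\Theta(\gamma^4n)$ lines is deleted from each iterate.*

**Remarks.** Taking $m=1$ gives $\gamma=\Theta(n^{-1/4})$ and $\Theta(n^{3/2})$ observed entries. Thus both the threshold and the number of lines in Theorem 1 are tight. The row sums of $W$ are at most $2n$, so after normalizing $M^*$ these instances meet the hypotheses of Li et al. for the clipped algorithm. Every least squares problem along the divergent trajectory has a unique solution.

We next turn to the objective. In the remaining statements all constants are absolute.

**Theorem 3 (All rank-$k$ matrices).** *There is $c>0$ such that the following holds under (A1)–(A3) with $\gamma\le c\lambda/(\mu k)$. Let $L$ be any matrix of rank at most $k$, and put $\mathcal E=\|L-M^*\|_W^2/\sigma^2$. Then*
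$$\|L-M^*\|_F^2\le\frac{40}{\lambda}\|L-M^*\|_W^2$$
*outside $O(\gamma n\mathcal E/\lambda^2)$ lines. If $\mathcal E\le c\lambda$, the same bound holds outside $O(\gamma^2\mu kn\mathcal E/\lambda^3)$ lines.*

A matrix that fits the data at least as well as $M^*$ has $\|L-M^*\|_W\le2\|N\|_W$. Making the number of exceptional lines less than one gives the following.

**Corollary.** *Under the assumptions of Theorem 3, suppose that*
$$\|N\|_W\le c'\sigma\min\Big\{\sqrt\lambda,\ \frac{\lambda^{3/2}}{\gamma\sqrt{\mu kn}}\Big\}$$
*for a small absolute constant $c'$. Then every minimizer $\widehat L$ of $\|M-L\|_W$ over matrices of rank at most $k$ satisfies $\|\widehat L-M^*\|_F\le13\|N\|_W/\sqrt\lambda$. In particular, $M^*$ is the unique minimizer when $N=0$.*

**Theorem 4 (Nuclear norm).** *There is $c>0$ such that the following holds under (A1)–(A3) with $\gamma\le c\lambda^2/(\mu k)$. If $\|N\|_W\le\delta$, then every minimizer $\widehat L$ of $\|L\|_*$ subject to $\|M-L\|_W\le\delta$ satisfies*
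$$\|\widehat L-M^*\|_F=O\Big(\frac{\sqrt{\mu k\|W\|_\infty}}{\lambda}\Big)\,\delta .$$
*In particular, recovery is exact when $\delta=0$.*

**Remarks.** Theorems 3 and 4 assume nothing about $\kappa$, $\bar\lambda$ or the row sums of $W$.

The exceptional lines in Theorem 3 cannot be avoided. The iterates in Theorem 2 have $\mathcal E=O(\gamma^2)$ by (7) below, so the second count is tight. Taking $N=L_t-M^*$ makes $L_t$ an exact minimizer. Hence noise with $\|N\|_W=O(\gamma\sigma)$ can put a minimizer arbitrarily far from $M^*$.

The order of $\gamma$ in Theorem 3 is needed for uniqueness. Let $M^*$ have $k$ all-one diagonal blocks of size $p=n/(\mu k)$, and let $\lambda\le1/2$. Start from $W=E$, erase row 1 and column 1 inside the first block, and set $W_{11}=\lambda p$. The assumptions hold with $\gamma n=\lambda p+O(\sqrt p)$. Yet doubling row 1 of $M^*$ and halving column 1 changes no observed entry.

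### 4.1 Comparison with prior work

The table lists noiseless guarantees under deterministic weights. It regards $\kappa,\lambda,\bar\lambda$ and the normalized row sums as constants. The last row also fixes $\mu$ and $k$.

| | Method | Weights | Row condition | Order of $\gamma$ |
|---|---|---|---|---|
| Bhojanapalli–Jain (see Section 2) | nuclear norm | 0–1, regular | near-isometry | $1/(\mu k)$ |
| Burnwal–Vidyasagar | nuclear norm | 0–1, biregular | near-isometry | $1/(\mu k^{3/2})$ |
| Li–Liang–Risteski | clipped alternation | real | (A3) | $1/(\mu^{3/2}k^2)$ |
| Theorem 3 | exact minimizer | real | lower bound in (A3) | $1/(\mu k)$, tight |
| Theorem 4 | nuclear norm | real | lower bound in (A3) | $1/(\mu k)$, tight |
| Theorems 1 and 2 | unclipped alternation | real | (A3) | $n^{-1/4}$, tight |

## 5 Proof sketch

### 5.1 How the iterates escape

The spectral gap allows a row to place all its weight on about $\gamma^{-2}$ columns. It also allows the SVD to be wrong by a constant amount on about $\gamma^2n$ columns. Once $\gamma^2n\gtrsim\gamma^{-2}$, a row can see only wrong columns.

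We arrange that one coordinate of these columns starts slightly below zero, although its true value is one. The row responds with a very large negative coordinate. It then dominates the regressions for its columns and keeps them negative. The other rows pull those columns toward zero, which makes the row larger still.

### 5.2 Clipping inside the analysis

Given an error $\Delta$ and a level $\rho$, we find diagonal contractions $S,T$ such that every line of $Z=S\Delta T$ has norm at most $\rho$, with equality on the lines that were shrunk. At most $\|Z\|_F^2/\rho^2$ rows are shrunk, so $U$ moves by at most $\sqrt\beta\|Z\|_F/\rho$. In the mixing inequality this displacement is multiplied by the line norm $\rho$, and the level cancels. The result is $\|\Delta\|_W^2\ge\|Z\|_W^2\gtrsim\lambda\|Z\|_F^2$.

For the nuclear norm, the competitor may have any rank. At each level we treat its large additional singular values as extra rank and its small ones as noise. Summing over dyadic levels produces the nuclear norm with no logarithmic loss.

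## 6 Conclusion

Under a spectral gap and non-degenerate weights, neither the weighted low-rank problem nor its convex relaxation needs an incoherence constraint for exact recovery. Alternating minimization from the SVD does need one, in the worst case, once $\gamma$ exceeds order $n^{-1/4}$. We do not know whether $\lambda^2$ in Theorem 4 can be replaced by $\lambda$.

## References

- B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.
- S. Bhojanapalli, P. Jain. Universal matrix completion. ICML, 2014.
- S. P. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: exact and stable recovery. *IEEE Trans. Signal Process.*, 2020. arXiv:1908.00963.
- E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
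- Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT, 2018.
- W. Dai, O. Milenkovic, E. Kerman. Subspace evolution and transfer (SET) for low-rank matrix completion. *IEEE Trans. Signal Process.*, 2011.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- D. Gamarnik, S. Misra. A note on alternating minimization algorithm for the matrix completion problem. *IEEE Signal Process. Lett.*, 2016.
- N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. STOC, 2013.
- H. Lee, R. Mazumder, Q. Song, J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283, 2023.
- Y. Li, Y. Liang, A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. ICML, 2016.
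- C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- Z. Song, M. Ye, J. Yin, L. Zhang. Efficient alternating minimization with applications to weighted low rank approximation. arXiv:2306.04169, 2023 (revised version).
- R. Sun, Z.-Q. Luo. Guaranteed matrix completion via nonconvex factorization. FOCS, 2015.
- H. Xu, S. Li, J. Lin. Nonconvex deterministic matrix completion by projected gradient descent methods. arXiv:2401.06592, 2024.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

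## A Preliminaries about mixing and scaling

All projectors are orthogonal. We write $P^\perp=I-P$, $P_U=UU^\top$ and $P_V=VV^\top$. Expanding the square gives, for every projector $P$,
$$\|P-P_U\|_F^2=\operatorname{rank}P-k+2\|P^\perp U\|_F^2.\tag{1}$$
Define
$$q(Y,Z)=\sum_{ij}(W_{ij}-1)Y_{ij}Z_{ij},\qquad [A,A']=\Big(\sum_i\|A^i\|^2\|A'^i\|^2\Big)^{1/2}.$$
The weighted inner product is then $\langle Y,Z\rangle_W=\langle Y,Z\rangle+q(Y,Z)$.

**Lemma 1 (Mixing).** *For matrices with $n$ rows and compatible widths,*
$$|q(AB^\top,A'B'^\top)|\le\gamma n\,[A,A']\,[B,B'],\qquad \sum_i\|B^\top(D_i-I)B'\|_F^2\le\gamma^2n^2[B,B']^2.$$
*The second bound also holds with $D_i'$ in place of $D_i$.*

*Proof.* Let $\mathbf A$ and $\mathbf B$ have rows $A^i\otimes A'^i$ and $B^j\otimes B'^j$. Their Frobenius norms are $[A,A']$ and $[B,B']$. The two left sides equal $|\langle\mathbf A,(W-E)\mathbf B\rangle|$ and $\|(W-E)\mathbf B\|_F^2$. Apply (A2). ∎

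**Lemma 2 (Capped scaling).** *For every matrix $\Delta$ and $\rho>0$ there are diagonal $S,T$ with diagonal entries in $(0,1]$ such that every line of $Z=S\Delta T$ has norm at most $\rho$. Each of $S,T$ has at most*
$$m:=\|Z\|_F^2/\rho^2\le n$$
*diagonal entries below one. The matrix $Z$ can be chosen to depend continuously on $\rho$.*

*Proof.* Minimize the convex, coercive function
$$\sum_{ij}\Delta_{ij}^2e^{-x_i-y_j}+\rho^2\Big(\sum_ix_i+\sum_jy_j\Big)$$
over $x,y\ge0$. Put $S_{ii}=e^{-x_i/2}$ and $T_{jj}=e^{-y_j/2}$. The derivative in $x_i$ is $\rho^2-\|Z^i\|^2$. At a minimizer it is non-negative, and it is zero if $x_i>0$. The same holds for columns, which proves the bounds.

By strict convexity of the exponential, all minimizers give the same $Z$. As $\rho$ varies in a compact subset of $(0,\infty)$, the minimizers stay bounded, and their limits are minimizers. This gives continuity. ∎

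## B Proofs for the weighted low-rank problem

In Appendices B and C we put
$$b=\frac{\lambda}{1920\,\gamma n}$$
and take $c$ small enough that $\beta\le b/24$.

### B.1 Matrices with short lines

**Lemma 3.** *Suppose every line of $Z$ has norm at most $\rho$. Let $P,Q$ be projectors with*
$$P^\perp ZQ^\perp=0,\qquad\|P-P_U\|_F\le e,\qquad\|Q-P_V\|_F\le e.$$
*Put $f=\|Z\|_F$ and $g=\sqrt\beta f+\rho e$.*

*(a) If $e\le1/4$, then $\|Z\|_W^2\ge\lambda f^2/5-4\gamma n\sqrt\beta\,fg$.*

*(b) If $\rho e\le\sqrt b\,f$, then $\|Z\|_W^2\ge\lambda f^2/40$.*

*Proof.* Since $Z=ZQ+PZQ^\perp$, we have $f^2\le\|ZQ\|_F^2+\|PZ\|_F^2$. The assumptions are symmetric under transposition, so we may suppose that $\|ZQ\|_F\ge f/\sqrt2$. The line bounds and (A1) give
$$[Z,Z]\le\rho f,\qquad[Z,P]\le[Z,P_U]+[Z,P-P_U]\le g,\qquad[Z^\top,Q]\le g.$$

Let $Y=ZP_V$. Then $\langle Z-Y,Y\rangle=0$, and $\|Y\|_W^2\ge\lambda\|Y\|_F^2$ by (A3). Also $Z-Y=Z(Q-P_V)+P(ZQ^\perp)$. By Lemma 1,
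$$|q(Z-Y,Y)|\le\gamma n\big([Z,Z][Q-P_V,P_V]+[P,Z][Q^\perp Z^\top,P_V]\big)\le\gamma n\sqrt\beta\,f(\rho e+g).$$
Since $W\ge0$, we have $\|Z\|_W^2\ge\|Y\|_W^2+2\langle Z-Y,Y\rangle_W$. Using $\rho e\le g$,
$$\|Z\|_W^2\ge\lambda\|Y\|_F^2-4\gamma n\sqrt\beta\,fg.\tag{2}$$

(a) Here $\|Y\|_F\ge\|ZQ\|_F-ef\ge0.45f$, and (2) gives the claim.

(b) Here $g\le2\sqrt b\,f$. Let $Z_1$ be the part of the SVD of $Z$ with singular values above $\tau=\rho/(4\sqrt b)$. Write $Z_1=P_1Z=ZQ_1$, where $P_1,Q_1$ project onto the corresponding singular vectors. Every row of $P_1$ and $Q_1$ has norm at most $\rho/\tau=4\sqrt b$.

We apply Lemma 1 with the factorizations marked by dots:
$$|q(Z,Z_1)|\le|q(Z\cdot Q,\ P_1\cdot Z)|+|q(P\cdot ZQ^\perp,\ Z\cdot Q_1)|\le2\gamma n\,(4\sqrt b f)\,g\le16\gamma nbf^2,$$
$$|q(Z_1,Z_1)|=|q(Z\cdot Q_1,\ P_1\cdot Z)|\le16\gamma nbf^2.$$
It follows that
$$\|Z\|_W^2\ge2\langle Z,Z_1\rangle_W-\|Z_1\|_W^2\ge\|Z_1\|_F^2-48\gamma nbf^2.\tag{3}$$

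Since $\|Q-P_V\|_2\le1$ and $\|Z-Z_1\|_2\le\tau$,
$$f/\sqrt2\le\|Y\|_F+\|Z(Q-P_V)\|_F\le\|Y\|_F+\|Z_1\|_F+\tau e.$$
We have $\tau e\le f/4$, so one of $\|Y\|_F^2$ and $\|Z_1\|_F^2$ is at least $f^2/20$. The subtracted term in (2) is at most $8\gamma nbf^2$. Hence (2) or (3) yields
$$\|Z\|_W^2\ge(\lambda/20-48\gamma nb)f^2=\lambda f^2/40.\qquad∎$$

### B.2 Proof of Theorem 3

Apply Lemma 2 to $\Delta=L-M^*$ at a level $\rho\ge\rho_0:=\sigma\sqrt b/4$, and let $f=\|Z\|_F$. Then $\|Z\|_W\le\|\Delta\|_W$, and $\Delta=Z$ outside at most $2m=2f^2/\rho^2$ lines.

Let $P$ and $Q$ project onto the column spaces of $SL$ and $TV$. Since $Z=SLT-SU\Sigma(TV)^\top$, we have $P^\perp ZQ^\perp=0$. We claim that Lemma 3 applies with
$$e=4f/\sigma.\tag{4}$$

By (A1), both $\|U-SU\|_F^2$ and $\|V-TV\|_F^2$ are at most $\beta m$. So (1) gives $\|Q-P_V\|_F^2\le2\beta m$.

For $P$, put $F=P^\perp SU$ and $H=\Sigma V^\top T^2V\Sigma$. The matrix $I-V^\top T^2V$ is positive semidefinite with trace at most $\beta m$. Thus $V^\top T^2V$ has at most $2\beta m$ eigenvalues below $1/2$, and $H$ has at most $2\beta m$ eigenvalues below $\sigma^2/2$. Moreover,
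$$\operatorname{tr}(FHF^\top)=\|P^\perp Z\|_F^2\le f^2,\qquad\|F\|_2\le1.$$
Summing over an eigenbasis of $H$ gives $\|F\|_F^2\le2f^2/\sigma^2+2\beta m$. Since $\operatorname{rank}P\le k$, equation (1) gives
$$\|P-P_U\|_F^2\le2\|P^\perp U\|_F^2\le4\|F\|_F^2+4\beta m\le8f^2/\sigma^2+12\beta m.$$
Finally $12\beta m\le bf^2/(2\rho_0^2)=8f^2/\sigma^2$, which proves (4).

At $\rho=\rho_0$ we have $\rho e=\sqrt b f$. Lemma 3(b) gives
$$f^2\le40\|\Delta\|_W^2/\lambda.\tag{5}$$
The number of exceptional lines is at most $2f^2/\rho_0^2=O(\gamma n\mathcal E/\lambda^2)$. This is the first claim.

For the second claim, take $c$ so small that (5) implies $f<\sigma/16$. Increase $\rho$ from $\rho_0$ to
$$\rho_1=\frac{\lambda\sigma}{200\,\gamma n\sqrt\beta}\ge\rho_0.$$
On this interval $g=\sqrt\beta f+4\rho f/\sigma\le8\rho f/\sigma$. Whenever $f\le\sigma/16$, Lemma 3(a) gives
$$\|Z\|_W^2\ge\big(\lambda/5-32\gamma n\sqrt\beta\,\rho/\sigma\big)f^2\ge\lambda f^2/40,$$
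so (5) holds and in fact $f<\sigma/16$. By continuity, $f$ never reaches $\sigma/16$. Hence (5) holds at $\rho_1$, where the number of exceptional lines is at most $2f^2/\rho_1^2=O(\gamma^2\mu kn\mathcal E/\lambda^3)$. ∎

## C Proofs for nuclear norm minimization

### C.1 Summing over scales

**Lemma 4.** *For every matrix $\Delta$, with $C=P_U^\perp\Delta P_V^\perp$,*
$$|\langle UV^\top,\Delta\rangle|\le O\Big(\frac{\sqrt{\gamma\mu k}}{\lambda}\Big)\|C\|_*+O\Big(\sqrt{\frac{\mu k}{\lambda}}\Big)\|\Delta\|_W.$$

*Proof.* Let $C=\sum_l\sigma_lx_ly_l^\top$ be an SVD, and put $a=\sqrt{\gamma n}$. Give row $i$ the *mass* $\sum_l\sigma_lx_l(i)^2$, and column $j$ the mass $\sum_l\sigma_ly_l(j)^2$. Write $w_v$ for the mass of line $v$, so that $\sum_vw_v=2\|C\|_*$.

**One scale.** Fix $\rho>0$. Split $C=C_1+C_2$, where $C_1$ consists of the $h$ terms with $\sigma_l>a\rho$. Call a line *heavy* if $w_v>\rho/a$ and *light* otherwise. Let $r$ be the number of heavy lines.

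Apply Lemma 2 to $\Delta-C_2$ with its heavy lines set to zero. Then set the entries of $S,T$ on heavy lines to zero, so that $Z=S(\Delta-C_2)T$. Each of $S,T$ now has at most $m+r$ diagonal entries below one.

Let $P$ project onto the span of the columns of $SU$ and $SC_1$, and let $Q$ project onto the column space of $TV$. Since
$$\Delta-C_2=P_U\Delta+P_U^\perp\Delta P_V+C_1,$$
we have $P^\perp ZQ^\perp=0$. By (1), we may take $e^2=h+2\beta(m+r)$ in Lemma 3.

Either $m<2h/b+r$, or else $e^2\le bm/2+4\beta m\le bm$. In the second case Lemma 3(b) gives
$$\rho^2m\le\frac{40}\lambda\|Z\|_W^2\le\frac{80}\lambda\big(\|\Delta\|_W^2+\|SC_2T\|_W^2\big).$$
Factor $SC_2T$ using the columns $\sqrt{\sigma_l}\,Sx_l$ and $\sqrt{\sigma_l}\,Ty_l$ with $\sigma_l\le a\rho$. The rows of these factors vanish on heavy lines and have squared norm at most $w_v$ on light lines. Lemma 1 gives
$$\|SC_2T\|_W^2\le\|C_2\|_F^2+a^2\sum_{v\text{ light}}w_v^2.$$

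Define $K_\rho=m+r+\|C_2\|_F^2/\rho^2$ and $\phi_\rho(x)=\min\{1,x^2/\rho^2\}$. Note that
$$a^2h+\frac{\|C_2\|_F^2}{\rho^2}=a^2\sum_l\phi_\rho(\sigma_l/a),\qquad r+\frac{a^2}{\rho^2}\sum_{v\text{ light}}w_v^2=\sum_v\phi_\rho(aw_v).$$
Using $1/b=O(a^2/\lambda)$ and $m\le n$, we obtain in both cases
$$K_\rho\le O(1/\lambda)\Big(a^2\sum_l\phi_\rho(\sigma_l/a)+\sum_v\phi_\rho(aw_v)\Big)+n\,\phi_\rho\Big(\sqrt{\tfrac{80}{\lambda n}}\,\|\Delta\|_W\Big).$$

**All scales.** Let $\rho$ range over the integer powers of two. Summing two geometric series gives $\sum_\rho\rho\,\phi_\rho(x)\le4x$ for $x\ge0$. Hence
$$\sum_\rho\rho K_\rho\le O(a/\lambda)\|C\|_*+O\big(\sqrt{n/\lambda}\big)\|\Delta\|_W.\tag{6}$$

Obtain $\Delta_\rho$ from $\Delta$ by zeroing every line whose scaling at level $\rho$ is below one. There are at most $2K_\rho$ such lines. On the remaining entries $\Delta=Z+C_2$, so
$$\|\Delta_\rho\|_F\le\rho\sqrt m+\|C_2\|_F\le\rho\sqrt{2K_\rho}.$$
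The middle expression tends to zero as $\rho\to0$, and $\Delta_\rho=\Delta$ for large $\rho$. Therefore $\Delta=\sum_\rho(\Delta_{2\rho}-\Delta_\rho)$.

The term at level $\rho$ is supported on at most $2(K_\rho+K_{2\rho})$ lines. Its Frobenius norm is at most $3\rho\sqrt{2(K_\rho+K_{2\rho})}$. Every line of $UV^\top$ has squared norm at most $\beta$. By Cauchy–Schwarz,
$$|\langle UV^\top,\Delta\rangle|\le6\sqrt\beta\sum_\rho\rho\,(K_\rho+K_{2\rho})=9\sqrt\beta\sum_\rho\rho K_\rho.$$
The lemma follows from (6) and $\beta n=\mu k$. ∎

### C.2 Proof of Theorem 4

Let $\Delta=\widehat L-M^*$, so that $\|\Delta\|_W\le2\delta$, and define $C$ as above. The matrix $UV^\top+\sum_lx_ly_l^\top$, with the sum taken over nonzero $\sigma_l$, has spectral norm one. Pairing it with $\widehat L$ and using the feasibility of $M^*$ gives
$$\|M^*\|_*\ge\|\widehat L\|_*\ge\|M^*\|_*+\langle UV^\top,\Delta\rangle+\|C\|_*.$$
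For small $c$, the coefficient of $\|C\|_*$ in Lemma 4 is at most $1/2$. Hence $\|C\|_*=O(\sqrt{\mu k/\lambda})\,\delta$.

Apply Lemma 3(b) to $\Delta-C$ with $P=P_U$, $Q=P_V$ and $e=0$. This gives
$$\|\Delta-C\|_F\le\sqrt{40/\lambda}\,\big(2\delta+\sqrt{\|W\|_\infty}\,\|C\|_F\big).$$
The theorem follows because $\|C\|_F\le\|C\|_*$ and $\|W\|_\infty\ge1-\gamma\ge1/2$. ∎

## D Proofs for alternating minimization without clipping

### D.1 Proof of Theorem 1

Normalize $\|M^*\|_2=1$. For a right factor $Y$ with orthonormal columns, put $e(Y)=\|P_V^\perp Y\|_F=\|(I-YY^\top)V\|_F$. For left factors, use $U$ in place of $V$.

**Initialization.** Applying Lemma 1 to $q(U\Sigma V^\top,xy^\top)$ for unit vectors $x,y$ gives $\|W\odot M^*-M^*\|_2\le\gamma\mu k$. So the rank-$k$ truncation $U_0\Sigma_0Y_0^\top$ of $W\odot M^*$ is within $2\gamma\mu k$ of $M^*$ in spectral norm. It follows that
$$e(U_0),\ e(Y_0)\le2\kappa\mu k^{3/2}\gamma.$$
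The objective never increases, and $X=M^*Y_0$ is a candidate in the first update. By the upper bound in (A3),
$$\|L_t-M^*\|_W^2\le\|M^*(I-Y_0Y_0^\top)\|_W^2\le\bar\lambda\,e(Y_0)^2=O(\gamma^2).\tag{7}$$
Part (a) now follows from the second claim of Theorem 3.

For part (b), put $\epsilon=\gamma^2\sqrt n\le c^2$ and $R=4\kappa\bar\lambda\mu k^{3/2}$. Call an orthonormal factor *good* if its rows have norm at most $R/\sqrt n$ and its error $e$ is at most $R\gamma$.

We have $Y_0^j=V^j\Sigma\,U^\top D_j'U_0\,\Sigma_0^{-1}$, and $\|\Sigma_0^{-1}\|_2\le2\kappa$ for small $c$. Moreover,
$$U^\top D_j'U_0=(U^\top D_j'U)U^\top U_0+U^\top(D_j'-I)P_U^\perp U_0.$$
By Lemma 1 this has norm at most $\bar\lambda+\gamma n\sqrt\beta\,e(U_0)=\bar\lambda+O(\epsilon)\le2\bar\lambda$. Hence $Y_0$ is good.

**Update.** Let $Y$ be good, $e=e(Y)$ and $Q=YY^\top$. Then $\|Q-P_V\|_F=\sqrt2\,e$. Lemma 1 gives, for every $i$,
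$$\|Q(D_i-I)Q-P_V(D_i-I)P_V\|_2\le\gamma n\big([Q-P_V,Q]+[P_V,Q-P_V]\big)\le3R^2\epsilon\le\lambda/2.$$
Since $P_V(D_i-I)P_V\succeq-(1-\lambda)I$, we get $Y^\top D_iY\succeq(\lambda/2)I$. The normal equations therefore have the unique solution $X=M^*Y+G$, where
$$G^i=U^i\Sigma\,(Q^\perp V)^\top(D_i-I)Y\,(Y^\top D_iY)^{-1}.$$
By Lemma 1,
$$\|G\|_F\le\frac2\lambda\sqrt\beta\cdot\gamma\sqrt n\,Re=O(\gamma e)=O(\epsilon/\sqrt n).$$
For small $c$, this is at most $\min\{\sqrt\beta,\ e/(4\kappa)\}$. Thus the rows of $X$ have norm at most $2\sqrt\beta$, and
$$\sigma_{\min}(X)\ge\sqrt{1-e^2}/\kappa-\|G\|_F\ge1/(2\kappa).$$
An orthonormal basis for $X$ then has rows of norm at most $4\kappa\sqrt\beta\le R/\sqrt n$, and error at most $2\kappa\|G\|_F\le e/2$. So it is good. Also
$$\|XY^\top-M^*\|_F\le\|G\|_F+e\le2e.$$
The update of $Y$ is symmetric. By induction, $\|L_t-M^*\|_F\le4R\gamma\cdot4^{-t}\le4^{-t}$. ∎

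### D.2 Proof of Theorem 2

**The instance.** Let $\ell=md^2$, $\zeta=1/(20d)$ and $z=2+\zeta$. Assign a vector in $\mathbb R^2$ to each line as in the table. Let $M^*_{ij}$ be the inner product of the vectors of row $i$ and column $j$.

| Class | Size | Vector |
|---|---|---|
| rows $R_\pm$ | $\ell$ each | $(1,\pm1)$ |
| rows $F$ | $m$ | $(1,0)$ |
| padding rows | $2md-m$ | $(0,0)$ |
| columns $C_\pm$ | $\ell$ each | $(1,\pm1)$ |
| columns $G_\pm$ | $md$ each | $(1,\pm z)$ |

Marcus, Spielman and Srivastava (2015) show that repeated 2-lifts of $K_{d,d}$ give $d$-regular bipartite graphs with $d2^j$ vertices on each side, for every $j\ge0$, whose biadjacency matrices have second singular value at most $2\sqrt{d-1}$. We observe the following entries.

1. Each of the four blocks $R_\pm\times C_\pm$ carries such a graph.
2. Split each of $R_+$ and $R_-$ into $md$ groups of $d$ rows, indexed cyclically. Column $l$ of $G_\pm$ sees group $l$ of $R_\pm$ and groups $l,l+1,l+2$ of $R_\mp$.
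3. Each row of $F$ sees $d$ columns of $G_+$ and $d$ of $G_-$. Each such column is used once.
4. Each padding row sees $d$ columns of $C_+$ and $d$ of $C_-$. Each such column is used at most twice.

Give every observed entry the weight $\ell/d$. The row sums are at most $(2d+4)\ell/d\le2n$.

**The assumptions.** On each block in item 1, $W-E$ has norm at most $2\ell/\sqrt d$. Each graph in items 2–4 has degrees $O(d)$ on one side and $O(1)$ on the other, so it contributes $O(\ell/\sqrt d)$. The part of $E$ outside the four blocks has Frobenius norm $O(\sqrt{nmd})=O(n/\sqrt d)$. So (A2) holds with $\gamma=\Theta(d^{-1/2})$.

The second moment matrices of the row vectors and of the column vectors are both $I+O(1/d)$. Hence both singular values of $M^*$ are $(1+O(1/d))n$, and (A1) holds with $\mu=3$.

Up to $O(1/d)$, the eigenvalues in (A3) for a line are those of $\frac1{2d}\sum vv^\top$, summed over the vectors $v$ that it sees. Up to the same error, these are $1,4$ for $F$, they are $1,3$ for $G_\pm$, and they are $1,1$ for all other lines. This proves (A3).

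**Initialization.** Say that a right factor is *in state $\xi$* if, after a change of basis, its rows are
$$(1,\pm1)\ \text{ on }C_\pm,\qquad(y,\pm y')\ \text{ on }G_\pm,\qquad\text{where }y=-1/\xi,\quad1\le y'\le4.$$
We show that $Y_0$ is in a state $\xi\ge10d$.

Let $A=(d/\ell)\,W\odot M^*$. Since $\|W\odot M^*-M^*\|_2\le\gamma\mu k\|M^*\|_2$, the third singular value of $A$ is $O(\sqrt d)$. It therefore suffices to find two independent eigenvectors of $A^\top A$ with eigenvalues at least $4d^2$.

Consider vectors equal to $w$ on $C_+\cup C_-$ and to $y$ on $G_+\cup G_-$. The matrix $A$ maps such a vector to the one with value $2dw-2\zeta y$ on $R_\pm$, value $2dy$ on $F$, and zero elsewhere. So $A^\top A$ acts by
$$(w,y)\mapsto\big(4d^2w-4d\zeta y,\ \ -4d^2\zeta w+(2d+4d\zeta^2)y\big).$$
The Rayleigh quotient at $y=0$ is $4d^2$, so this subspace contains an eigenvector with eigenvalue $\Lambda\ge4d^2$. It satisfies
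$$\frac yw=-\frac{4d^2\zeta}{\Lambda-2d-4d\zeta^2}\in[-2\zeta,0).$$

Next consider the vector equal to $\pm1$ on $C_\pm$ and to $\pm(2z-1)$ on $G_\pm$. Its image under $A$ equals $\pm(2d+2(2z-1)^2)$ on $R_\pm$ and zero elsewhere. Applying $A^\top$ shows that it is an eigenvector with eigenvalue $4d^2+4d(2z-1)^2$.

Since $2z-1\in[1,4]$ and $1/(2\zeta)=10d$, the claim follows.

**Update of the rows.** Suppose the right factor is in a state $\xi\ge10d$. Every row sees two independent vectors, so its regression has a unique solution. Padding rows receive $(0,0)$. Rows of $F$ fit their entries exactly and receive $(-\xi,0)$. Rows of $R_\pm$ receive $(a,\pm a')$, where $(a,a')$ minimizes
$$2d\big((a-1)^2+(a'-1)^2\big)+r_1^2+3r_2^2,$$
$$r_1=ay+a'y'-1-z,\qquad r_2=ay-a'y'-1+z.$$
The value at $(1,1)$ is at most $36$. At the minimizer, therefore, $a'>0$ and $|r_1+3r_2|\le2(r_1^2+3r_2^2)^{1/2}\le12$.

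Stationarity in $a$ reads $2d(a-1)=-y(r_1+3r_2)$, so $|a-1|\le6/(d\xi)$. Divide the two columns of the left factor by $a$ and $a'$. Its rows become $(1,\pm1)$ on $R_\pm$ and $(-\eta,0)$ on $F$, where
$$\eta=\xi/a\ge\xi-1.$$

**Update of the columns.** These regressions also have unique solutions. Columns of $C_\pm$ fit exactly and receive $(1,\pm1)$. Columns of $G_\pm$ receive $(y,\pm y')$, where the new pair $(y,y')$ minimizes
$$d(y+y'-1-z)^2+3d(y-y'-1+z)^2+(\eta y+1)^2.$$
The optimal $y'$ is $z+(y-1)/2$, which leaves $3d(y-1)^2+(\eta y+1)^2$. Hence
$$y=\frac{3d-\eta}{3d+\eta^2}<0,\qquad-\frac1y=\frac{\eta^2+3d}{\eta-3d}\ge\eta+3d\ge\xi+2d,$$
and $y'\in[1,2]$. The new right factor is thus in a state at least $\xi+2d$.

**Putting everything together.** By induction, in round $t$ we have $\eta\ge10d+2d(t-1)-1\ge2dt$. On the $m\times2\ell$ block $F\times(C_+\cup C_-)$, every entry of $L_t$ equals $-\eta$, while every entry of $M^*$ equals one. Therefore
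$$\|L_t-M^*\|_2\ge2dt\sqrt{2m\ell}=2\sqrt2\,\ell t\ge t\,\|M^*\|_2,$$
because $\|M^*\|_2=(2+O(1/d))\ell$. Deleting fewer than $m$ lines leaves an entry of this block, so the remaining error is still at least $2dt$. ∎
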